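# A square-root law for MCMC with untrusted surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a target density is expensive, Markov chain Monte Carlo (MCMC) is often run on a surrogate that is refined during sampling. Convergence rates for such methods rest on error bounds for the surrogate that can rarely be checked. We show that these bounds are unnecessary. Suppose that the target density is positive and that its Metropolis–Hastings chain is geometrically ergodic. We give an algorithm that accepts any rule for building surrogates, takes $O(T)$ surrogate steps on average, and estimates bounded expectations with mean squared error $O(1/T)$. It evaluates the target $O(\sqrt{T(1+R)})$ times, where $R$ is the cumulative truncated squared error of the surrogate log-density at points that the algorithm audits. If the average audited error tends to zero, a slightly more cautious version satisfies the central limit theorem of the exact chain, with the same variance. Lower bounds show that the dependence on $T$, $R$ and, from a warm start, the spectral gap is minimax optimal. The output has signed weights, and we prove that this is unavoidable in the worst case.

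**Keywords:** Markov chain Monte Carlo · surrogate models · online learning · query complexity

## 1 Introduction

In many Bayesian computations nearly all of the cost lies in evaluating the target density. An MCMC algorithm that uses a surrogate for this density should have two properties: (i) it should keep the convergence rate of the exact chain however poor the surrogate is, and (ii) it should evaluate the target at a vanishing fraction of its steps when the surrogate becomes good. We construct such an algorithm and determine how few evaluations are possible.

Our starting point is the local approximation MCMC method of Davis, Marzouk, Smith and Pillai (2022), which builds on Conrad et al. (2016). They refine a local polynomial surrogate until its bias matches the Monte Carlo error, and stabilize the chain by tilting the acceptance probability with a Lyapunov function. They prove a mean squared error (MSE) of $O(\log^3T/T)$ after $T$ steps. Their theorem assumes that the surrogate error stays below a prescribed threshold at every current and proposed state, and the user must supply a Lyapunov function for the exact chain. It does not bound the number of evaluations. With polynomials of degree $p$ in dimension $d$, a design that meets the threshold on a fixed ball needs order $T^{d/(2p+2)}$ points, which exceeds $T$ when $d>2p+2$.

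We replace the assumed error bound by an observed error. The algorithm *audits* the surrogate at a few points generated by the surrogate's own chain, and evaluates the target at a rate set by the running mean squared error of these audits. The surrogate need not be integrable, its chain need not mix, and it may change arbitrarily between rounds. Assuming geometric ergodicity of the exact chain, we prove the following for bounded test functions.

1. The MSE is $O(1/T)$ for every refinement rule, and the number of evaluations is at most $8+7\sqrt{2T(1+R)}$ on every run (Theorem 1).
2. If the average audited error tends to zero, an extra factor $\sqrt{\log T}$ in this bound gives the asymptotic variance of the exact chain (Theorem 2).
3. With a warm start, spectral gap $\gamma$, $n$ evaluations and cumulative error at most $R\in[1,\gamma n]$, the minimax MSE is of order $R/(\gamma n)^2$ (Theorem 3).

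Ordinary MCMC has MSE of order $1/(\gamma n)$. A surrogate with bounded cumulative error therefore squares the effective sample size, and no method does better in the worst case.

Two consequences deserve mention. If the log-likelihood lies in the reproducing kernel Hilbert space of a known bounded kernel, then $O(\sqrt T)$ evaluations suffice in any dimension. Also, a single algorithm reproduces the central limit theorem of *every* geometrically ergodic chain in our setting on $\mathbb R^d$ with $o(T)$ evaluations, even if the target density is nowhere continuous.

**Other related work.** Surrogate transitions and delayed acceptance (Liu 2001; Christen and Fox 2005) preserve the target for any fixed surrogate, and Sherlock et al. (2017) give an adaptive version. With a fixed subchain length, these methods make a number of evaluations proportional to $T$. Conditions under which they inherit the mixing of the exact chain restrict the surrogate (Banterle et al. 2019; Sherlock and Lee 2022). Vihola et al. (2020) correct a surrogate chain by importance weighting, and require that chain to be ergodic. Järvenpää and Corander (2024) control individual acceptance decisions under a Gaussian process model. Roberts et al. (2026) survey the area.

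The closest construction is that of Lykkegaard et al. (2023). They average over surrogate subchains and remove the bias with a correction at a randomly chosen position. Our statistic (2) is a Rao–Blackwellized form of their two-level estimator, and its unbiasedness is not new. Training a predictor on the states that it generates itself is the idea of Ross et al. (2011). Gaining accuracy by applying Monte Carlo to an approximation residual goes back to Bakhvalov (1959), as does the style of our lower bounds. Our contributions are the audit scheme, the rule for the subchain length, variance bounds that assume nothing about the surrogate, and the resulting optimal rates. We know of no earlier MCMC method with proved guarantees of both types (i) and (ii) for arbitrary surrogates.

**Scope.** We count exact evaluations of the unnormalized target, and not the work of fitting or evaluating surrogates. Our algorithm differs from that of Davis et al. In particular, its output is a signed measure of total mass one. We report no numerical experiments.

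**Organization of the paper.** Section 2 describes the algorithm, Section 3 states the theorems, and Section 4 applies them to three refinement rules. The appendices contain the proofs.

## 2 Audited approximation MCMC

Let $\mathsf X$ be a standard Borel space with a $\sigma$-finite measure $\lambda$. The target is a probability measure $\pi\propto e^{\mathcal L}\lambda$, where $\mathcal L:\mathsf X\to\mathbb R$ is measurable and can be evaluated pointwise. Fix a proposal kernel $Q(x,dy)=q(x,y)\lambda(dy)$, and let $K$ be the Metropolis–Hastings kernel with acceptance probability
$$\alpha(x,y)=1\wedge\frac{e^{\mathcal L(y)}q(y,x)}{e^{\mathcal L(x)}q(x,y)}.$$
Fix also an initial distribution $\mu$, which may be a point mass.

### 2.1 Surrogate runs

A *surrogate* is any measurable function $\widehat{\mathcal L}:\mathsf X\to\mathbb R$. Write
$$\varepsilon=\widehat{\mathcal L}-\mathcal L,\qquad \ell=\min(1,\varepsilon^2),\qquad \hat\pi=e^{\varepsilon}\pi .$$
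Replacing $\mathcal L$ by $\widehat{\mathcal L}$ in $\alpha$ gives a kernel $\hat K$. This kernel is reversible with respect to $\hat\pi$, which may have infinite mass.

A *run of mean length* $m\ge2$ is a path $X_0,\dots,X_J$ of $\hat K$, where $J+1$ is an independent geometric variable with mean $m$. Its endpoint has transition kernel
$$A=\frac1m\sum_{j\ge0}\Big(1-\frac1m\Big)^j\hat K^j. \tag{1}$$
Once $\mathcal L$ is known at both ends of the run, we can compute
$$W(f)=\sum_{t=0}^Jf(X_t)+m\,r\,\big(f(X_0)-f(X_J)\big),\qquad r=\big(1-e^{\varepsilon(X_0)-\varepsilon(X_J)}\big)_+ . \tag{2}$$
Here $r$ is the probability that delayed acceptance would reject the endpoint.

### 2.2 Audits and refinement

An *audit* draws an integer $I\ge0$ with $\mathbb P(I=j)\propto(j+1)^{-3}$, and then five points:
$$U_0\sim\mu\hat K^I,\quad U_1\sim A(U_0,\cdot),\quad U_2\sim A(U_1,\cdot),\quad U_3\sim Q(U_0,\cdot),\quad U_4\sim Q(U_1,\cdot).$$
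It evaluates $\mathcal L$ at these points and reports the loss $\ell^*=\max_k\ell(U_k)$. The points $U_1,U_2$ test the regions that the surrogate chain visits, and $U_4$ also tests the moves that it would refuse. The points $U_0,U_3$ test its first steps away from $\mu$.

A *refinement rule* is any measurable, possibly randomized procedure that produces the next surrogate from the earlier audit points and their values. It may make evaluations of its own, which are then added to our counts. It does not see the runs used for estimation.

### 2.3 Balancing the two sources of error

Heuristically, if the expected audit loss is $\delta$, the variance of (2) has a Monte Carlo part of order $m$ and a surrogate part of order $m^2\delta$. This suggests taking $m\approx1/\delta$ and estimating $\delta$ by the average loss so far.

A *schedule* is an increasing, concave, unbounded function $\psi$ on $[0,\infty)$ with $0\le\psi(y)\le y$. The default is $\psi(y)=y$.

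> **Algorithm 1.** Input: $T\ge2$, a refinement rule and a schedule.
>
> Draw $Z_0\sim\mu$ and set $R_0=0$. For $i=1,2,\dots$:
>
> 1. *Refine.* Obtain $\widehat{\mathcal L}_i$ from the rule. Set $y_i=i/(1+R_{i-1})$ and $m_i=2+\psi(y_i)$.
> 2. *Sample.* Take one exact step $Z_i\sim K(Z_{i-1},\cdot)$. Make a run $X_{i,0},\dots,X_{i,J_i}$ of mean length $m_i$ from $Z_i$, using $\widehat{\mathcal L}_i$. Form $W_i$ by (2).
> 3. *Audit.* With fresh randomness, audit $\widehat{\mathcal L}_i$ at mean length $m_i$. Set $R_i=R_{i-1}+\ell_i^*$.
>
> Stop after the first round $N$ with $m_1+\dots+m_N\ge T$, and return
> $$\Pi_T(f)=\frac{\sum_{i\le N}W_i(f)}{\sum_{i\le N}(J_i+1)} .$$

The algorithm makes at most $7N+1$ evaluations and takes $O(T)$ surrogate steps in expectation. It needs no smoothness constant, mixing time or Lyapunov function, and it does not depend on $f$. The audits do not depend on $T$, so we regard $R_n$ as defined for all $n$.

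## 3 Theoretical results

Our only assumption concerns the exact chain. Put $\Delta_t=\|\mu K^t-\pi\|_{TV}$, and let $L^2_0(\pi)$ denote the mean-zero functions in $L^2(\pi)$.

**Assumption 1** (Geometric ergodicity). *We have*
$$\gamma:=1-\|K\|_{L^2_0(\pi)}>0\qquad\text{and}\qquad b:=\sum_{t\ge1}t\sqrt{\Delta_t}<\infty .$$

A reversible geometrically ergodic kernel has $\gamma>0$ (Roberts and Rosenthal 1997; Roberts and Tweedie 2001). Thus the drift and ergodicity assumptions of Davis et al. imply Assumption 1 for every starting point. Let $\tau=1+\min\{t\ge0:\Delta_t\le1/2\}$. The letters $C$ and $c$ denote positive absolute constants whose values may change.

**Theorem 1.** *Let Assumption 1 hold. For every refinement rule, every schedule, every $T\ge2$ and every measurable $f:\mathsf X\to[-1,1]$,*
$$\mathbb E\big(\Pi_T(f)-\pi(f)\big)^2\le C\Big(\frac{\tau^4}{\gamma^2T}+\frac{b^2}{T^2}\Big). \tag{3}$$
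*If $\mu\le2\pi$, the right side can be replaced by $C/(\gamma^2T)$. With the default schedule, every run satisfies*
$$N\le1+\sqrt{2T(1+R_N)}. \tag{4}$$

The surrogate appears in the cost (4) and is absent from the error (3). In terms of the average loss $\bar\ell=R_N/N$, inequality (4) gives
$$N\le2+2\sqrt{2T}+2\bar\ell\,T .$$
A useless surrogate therefore costs only a constant factor more evaluations than exact MCMC.

Auditing slightly more often recovers the exact asymptotic variance,
$$\sigma^2(f)=\operatorname{Var}_\pi(f)+2\sum_{t\ge1}\operatorname{Cov}_\pi(f,K^tf).$$

**Theorem 2.** *Let Assumption 1 hold. Suppose that $\psi(y)/y\to0$ as $y\to\infty$, and that $R_n/n\to0$ in probability. Then $\mathbb EN=o(T)$, and for every bounded measurable $f$,*
$$\sqrt T\,\big(\Pi_T(f)-\pi(f)\big)\Rightarrow\mathcal N\big(0,\sigma^2(f)\big).$$
*The schedule $\psi(y)=y/\log(e+y)$ gives $N\le1+\sqrt{2T(1+R_N)\log(e+T)}$ on every run.*

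For the lower bounds, a *method* is any randomized, adaptive procedure that accesses $\mathcal L$ through point evaluations. A *$(\gamma_0,R)$-family* is a family of targets with common $\mathsf X$, $Q$ and $\mu$ such that:

- every member has $\gamma\ge\gamma_0$ and $\mu\le2\pi$;
- one refinement rule, making no evaluations of its own, has $\sup_nR_n\le R$ on every member.

For $R\ge1$, Theorem 1 with $T=n^2/(784R)$ gives MSE at most $CR/(\gamma_0n)^2$ on any such family, using at most $n$ evaluations. (If $T<2$, the estimate $0$ suffices.)

**Theorem 3.** *Let $n$ and $R$ be positive integers.*

*(a) If $\gamma_0\le1/2$ and $R\le\gamma_0n$, there are a $(\gamma_0,R)$-family and a function $|f|\le1$ for which every method with at most $n$ evaluations has worst-case MSE at least $cR/(\gamma_0n)^2$.*

*(b) Fix any nonatomic target $\pi\propto e^{\mathcal L}\lambda$ and any bounded $f$ that is not almost surely constant. Suppose a method has MSE at most $\theta^2$ on $\mathcal L+1_E\log2$ for every measurable $E$. Then its expected number of evaluations on $\mathcal L$ is at least $c_{\pi,f}/\theta-1$, where $c_{\pi,f}>0$.*

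*(c) If $R\le n$, there is a $(1/2,R)$-family on which every method that makes at most $n$ evaluations and returns a probability measure $\Pi$ satisfies*
$$\sup_{\mathcal L}\sup_{|f|\le1}\mathbb E\big(\Pi(f)-\pi(f)\big)^2\ge c\min(R^2/n^2,\,1/n).$$

Part (a) matches Theorem 1 up to an absolute constant, including the factor $\gamma^{-2}$. Part (b) shows that a method robust to bounded changes of the log-density must spend order $\sqrt T$ evaluations even when its surrogate is perfect. Part (c) explains the signed weights. When $R\approx\sqrt n$, Algorithm 1 has MSE $O(n^{-3/2})$, whereas nonnegative weights cannot improve on the order $1/n$.

## 4 Examples

Each example assumes Assumption 1, so (3) holds. The additional hypotheses affect only the cost. Proofs are in Appendix C.

### 4.1 Gaussian process surrogates in any dimension

Let $\mathcal L_0$ be a known function, such as the log-prior. Let $\mathcal H$ be the reproducing kernel Hilbert space of a measurable kernel with $k(x,x)\le1$. Take as surrogate $\mathcal L_0$ plus the minimum-norm interpolant of $\mathcal L-\mathcal L_0$ at all earlier audit points.

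**Corollary 1.** *If $\mathcal L-\mathcal L_0\in\mathcal H$, the default schedule uses at most $8+7\sqrt{2T(1+\|\mathcal L-\mathcal L_0\|_{\mathcal H}^2)}$ evaluations.*

The algorithm does not need to know this norm.

### 4.2 Unknown smoothness and structure

Davis et al. ask how to select the approximation space adaptively. In terms of evaluation counts, one can adapt to countably many choices at once. Let $\mathcal F_1,\mathcal F_2,\dots$ be classes of measurable functions, each totally bounded in the supremum norm.

**Corollary 2.** *There is one refinement rule with the following property. Suppose $\mathcal L\in\mathcal F_j$ for some $j$, and the logarithm of the $\theta$-covering number of $\mathcal F_j$ is $O(\theta^{-a})$, with $a>0$. Then the default schedule has*
$$N=\begin{cases}O(\sqrt T),&a<2,\\ O(\sqrt{T\log T}),&a=2,\\ O(T^{a/(a+2)}),&a>2.\end{cases}$$

A Hölder ball of smoothness $s$ on $[0,1]^d$ has $a=d/s$ (Kolmogorov and Tikhomirov 1961). For $s<d/2$ we obtain Bakhvalov's exponent $d/(d+2s)$ for randomized integration, without knowing $s$ or the radius of the ball. For sums of Hölder functions of at most $d_0$ coordinates each, $d_0$ replaces $d$. We do not claim that this rule is computationally efficient.

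### 4.3 Targets with no regularity

**Corollary 3.** *Let $\mathsf X=\mathbb R^d$ with Lebesgue measure, and let $\mu$ be a point mass. There is one refinement rule, making one extra evaluation per round, for which $\mathbb ER_n=o(n)$ whenever Assumption 1 holds. With $\psi(y)=y/\log(e+y)$, Algorithm 1 then has MSE $O(1/T)$, satisfies the central limit theorem of the exact chain for bounded $f$, and uses $o(T)$ evaluations in expectation.*

## 5 Conclusions

For geometrically ergodic Metropolis–Hastings chains, the $1/T$ error rate can be guaranteed without any assumption on the surrogate. The quality of the surrogate determines only the cost, through the observable quantity $\sqrt{T(1+R)}$, and this dependence is minimax optimal. Any bound on the cumulative squared error of an online regression method can thus be turned into an evaluation bound for MCMC. Subgeometric chains, unbounded test functions and noisy evaluations are not covered. We have not tried to optimize the power of $\tau$ in (3).

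## Appendix A Proofs of Theorems 1 and 2

### A.1 General bounds for a fixed surrogate

Fix a surrogate and $m\ge2$, and let $\delta=\mathbb E\ell^*$ be the expected audit loss. Define
$$\eta=\tau^4\delta+\min\Big(\frac1m,\frac1{\gamma m^2}\Big),\qquad G=\{|\varepsilon|<1\},\qquad B=\mathsf X\setminus G.$$
Note that $1_B\le\ell$. Let
$$\mathcal E(g)=\tfrac12\iint\big(g(x)-g(y)\big)^2\pi(dx)K(x,dy),$$
and define $\hat{\mathcal E}$ in the same way from $\hat\pi$ and $\hat K$. Assumption 1 gives the Poincaré inequality $\gamma\operatorname{Var}_\pi(g)\le\mathcal E(g)$. We use three further facts.

First, $\hat K$ and $A$ are self-adjoint contractions on $L^2(\hat\pi)$ and preserve $\hat\pi$, even when its mass is infinite. If $v=Ah$, then (1) gives $h-v=(m-1)(v-\hat Kv)$. Hence, for bounded $h\in L^2(\hat\pi)$,
$$\hat\pi(hv)=\hat\pi(v^2)+(m-1)\hat{\mathcal E}(v). \tag{5}$$

Second, off the diagonal, $\pi(dx)K(x,dy)$ has density proportional to $\min\{e^{\mathcal L(x)}q(x,y),e^{\mathcal L(y)}q(y,x)\}$. Therefore
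$$e^{-1}\hat\pi\le\pi\le e\hat\pi\ \text{ on }G,\qquad \pi(dx)K(x,dy)\le e\,\hat\pi(dx)\hat K(x,dy)\ \text{ for distinct }x,y\in G. \tag{6}$$

Third, $s\mapsto1\wedge e^s$ is 1-Lipschitz, so the two acceptance probabilities differ by at most $\sqrt{\ell(x)}+\sqrt{\ell(y)}$. Thus
$$\|K(x,\cdot)-\hat K(x,\cdot)\|_{TV}\le\sqrt{\ell(x)}+\sqrt{Q\ell(x)}. \tag{7}$$

The audits only see where the surrogate chain goes. The first lemma shows that a small audit loss forces this region to contain most of the target.

**Lemma 1** (Coverage). *There is a function $\chi:\mathsf X\to[0,1]$, vanishing on $B$, with*
$$\mathcal E(\chi)\le C\eta,\qquad\pi\big((1-\chi)^2\big)\le C\eta/\gamma .$$
*Moreover, $\pi(\ell+A\ell+Q\ell)\le C\eta/\gamma$.*

*Proof.* If $\tau^4\delta>10^{-3}$, all claims hold with $\chi=0$. Assume otherwise. Put $\mu_j=\mu\hat K^j$ and $\nu=\mu_{\tau-1}A$. Since $\mathbb P(I=j)\ge1/(2\tau^3)$ for $j<\tau$, the five audit points give
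$$\max\Big\{\sum_{j<\tau}\mu_j(\ell),\ \sum_{j<\tau}\mu_j(Q\ell),\ \nu(\ell),\ \nu(A\ell),\ \nu(Q\ell)\Big\}\le2\tau^3\delta. \tag{8}$$
Telescoping, (7) and Cauchy–Schwarz yield
$$\|\mu_{\tau-1}-\mu K^{\tau-1}\|_{TV}\le\sum_{j<\tau}\mu_j\big(\sqrt\ell+\sqrt{Q\ell}\big)\le2\sqrt{2\tau^4\delta}<0.1 .$$
Also $\Delta_{\tau-1}\le1/2$ and $\mu_{\tau-1}(B)\le0.002$. So the measure $\mu'=1_G\,(\mu_{\tau-1}\wedge\pi)$ has mass at least $1/4$.

By (6), $\mu'=u_0\hat\pi$ with $0\le u_0\le e1_G$. Let $u=Au_0$, so that $0\le u\le e$. Reversibility gives $u\hat\pi=\mu'A\le\nu$ and $\hat\pi(u)=\hat\pi(u_0)\le1$. Set
$$w=u1_G,\qquad a=\pi(w),\qquad s^2=\operatorname{Var}_\pi(w).$$
Then $w\pi\le e\nu$, and $a\ge e^{-1}(1/4-\nu(B))\ge1/12$.

Separating the pairs in $G\times G$ from those with one point in $B$ gives
$$\mathcal E(w)\le e\hat{\mathcal E}(u)+\int_Gw(x)^2Q(x,B)\,\pi(dx)\le e\hat{\mathcal E}(u)+e^2\nu(Q\ell).$$
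By (5) and $\hat\pi(u_0-u)=0$,
$$(m-1)\hat{\mathcal E}(u)=\hat\pi\big((u-a)(u_0-u)\big)\le e^2s+e\,\nu(B).$$
For the last inequality, the integrand is at most $e|w-a|$ on $G$ and at most $eu$ on $B$. With (8), we obtain
$$\mathcal E(w)\le C(s/m+\tau^3\delta).$$
Substituting first $s\le e$, and then $s\le\sqrt{\mathcal E(w)/\gamma}$, shows that $\mathcal E(w)\le C\eta$. Hence $s^2\le C\eta/\gamma$, and $\chi=\min(1,w/a)$ satisfies the first two claims.

Finally, every $0\le\phi\le1$ obeys $\phi\le2\chi\phi+4(1-\chi)^2$, and $\chi\pi\le12e\,\nu$. Apply this to $\phi=\ell$, $A\ell$ and $Q\ell$, and use (8). ∎

The next lemma is the main estimate. It bounds the variance of a run although $\hat K$ may be transient or reducible. Write $\Sigma(h)=\sum_{t\le J}h(X_t)$.

**Lemma 2** (One run). *Let $X_0\sim\pi$ and $|h|\le1$.*

*(a) We have $\mathbb Er^2\le C\eta/\gamma$ and $\mathbb E\Sigma(h)^2\le Cm^2\big(\pi(h^2)+\eta/\gamma\big)$.*

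*(b) If $\pi(h)=0$, then $\mathbb EW(h)=0$ and*
$$\mathbb EW(h)^2\le\frac C\gamma\big(m\,\pi(h^2)+m^2\eta\big).$$

*Proof.* (a) Since $r^2\le2\ell(X_0)+2\ell(X_J)$, the first bound follows from Lemma 1. Expanding the square gives, for bounded $g$,
$$0\le\mathbb E_x\Sigma(g)^2=2m^2A(gAg)(x)-mA(g^2)(x)\le2m^2A(gAg)(x).$$
Put $v=A(h1_G)$ and $S=\hat\pi(h1_Gv)$. For $g=h1_B$, the integral against $\pi$ is at most $2m^2\pi(A\ell)$. For $g=h1_G$, starting points in $B$ contribute at most $2m^2\pi(\ell)$. Starting points in $G$ contribute at most $2em^2S$, by (6), nonnegativity and $\hat\pi A=\hat\pi$. Therefore
$$\mathbb E\Sigma(h)^2\le Cm^2(S+\eta/\gamma). \tag{9}$$
Since $S\le\hat\pi(h^21_G)\le e\pi(h^2)$, this proves (a).

(b) We have $\mathbb EW(h)=m\,\mathbb E[(1-r)h(X_J)+rh(X_0)]$. The finite measure
$$(1-r)\,\pi(dx)A(x,dy)=\min\big(e^{-\varepsilon(x)},e^{-\varepsilon(y)}\big)\hat\pi(dx)A(x,dy)$$
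is symmetric, so $\mathbb EW(h)=m\pi(h)=0$. By (9) and the bound on $r$, it remains to prove
$$S\le\frac C\gamma\Big(\frac{\pi(h^2)}m+\eta\Big). \tag{10}$$

By (5) and (6), $\pi(v^21_G)\le eS$ and $\hat{\mathcal E}(v)\le2S/m$. Also $|v|\le1$. Let $v_0$ be a median of $v$ under $\pi$. Then $v_0^2\le2\pi(v^2)\le2eS+2\pi(B)$. Since $\pi(h)=0$,
$$S=\pi\big(h\chi^2(v-v_0)\big)+v_0\,\pi\big(h(\chi^2-1)\big)+\pi\big(1_Ghv(e^\varepsilon-\chi^2)\big).$$
On $G$ we have $|e^\varepsilon-\chi^2|\le2\sqrt\ell+2(1-\chi)$. Cauchy–Schwarz and Lemma 1 bound the last two terms, giving
$$S\le\pi\big(|h|\chi^2|v-v_0|\big)+C\sqrt{S\eta/\gamma}+C\eta/\gamma. \tag{11}$$

To bound the first term, we apply the Poincaré inequality to a smoothed square root. For $t>0$ let
$$\Theta(z)=\operatorname{sgn}(z)\big(\sqrt{t+|z|}-\sqrt t\big),\qquad\phi=\chi\,\Theta(v-v_0).$$
The function $\Theta$ is $(2\sqrt t)^{-1}$-Lipschitz and satisfies $|z|=\Theta(z)^2+2\sqrt t\,|\Theta(z)|$. In particular $|\Theta(v-v_0)|\le\sqrt2$. Because $\chi$ vanishes on $B$,
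$$|\phi(x)-\phi(y)|\le\sqrt2\,|\chi(x)-\chi(y)|+1_G(x)1_G(y)\frac{|v(x)-v(y)|}{2\sqrt t}.$$
Zero is a median of $\phi$, and a median lies within one standard deviation of the mean. Using (6) and Lemma 1,
$$\pi(\phi^2)\le2\operatorname{Var}_\pi(\phi)\le\frac2\gamma\mathcal E(\phi)\le\frac{C_1}\gamma\Big(\eta+\frac S{mt}\Big)$$
for an absolute constant $C_1$. The identity for $|z|$ gives
$$\pi\big(|h|\chi^2|v-v_0|\big)\le\pi(\phi^2)+2\sqrt t\,\pi(|h\phi|)\le2\pi(\phi^2)+t\,\pi(h^2).$$
With $t=8C_1/(\gamma m)$, this is at most $S/4+C\gamma^{-1}(\eta+\pi(h^2)/m)$. Insert this bound in (11) and absorb the terms containing $S$, which is finite. This proves (10). ∎

### A.2 Bounds on the run lengths

Put $M=\sum_{i\le N}m_i$.

**Lemma 3.** *The following hold on every run.*

*(a) $N\le T\le M\le3T$, and $m_i\le\min(3i,6\sqrt T)$ for $i\le N$.*

*(b) For all $n\ge1$, $\ \sum_{i\le n}m_i\ge\frac{n+1}2\,\psi\big(\frac n{1+R_n}\big)$.*

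*(c) $\sum_{i\le N}m_i^2\ell_i^*\le48T$. If $\psi(y)/y\to0$, then for every $\theta>0$ this sum is at most $\theta T+C_{\theta,\psi}N$.*

*Proof.* We have $2\le m_i\le2+i$. Thus $2(N-1)<T$ and $M<T+2+N\le3T$. Since $R$ is nondecreasing,
$$y_j\ge y_i/2\qquad\text{for }i/2\le j\le i. \tag{12}$$
By concavity, $m_j\ge m_i/2$ for these $j$, of which there are at least $i/2$. So $M\ge im_i/4\ge m_i^2/12$ for $i\le N$, which proves (a).

Part (b) follows by summing $\psi(y_i)\ge\frac in\psi(n/(1+R_n))$ over $i\le n$.

For (c), fix $s>0$ and let $k$ be the last index $i\le N$ with $y_i\ge s$, if there is one. By (12),
$$\sum_{i\le N}\ell_i^*1\{y_i\ge s\}\le1+R_{k-1}\le\frac ks\le\frac2s\,\#\{j\le N:y_j\ge s/2\}.$$
Integrating against $2\psi(s)\psi'(s)\,ds$ gives
$$\sum_{i\le N}\ell_i^*\psi(y_i)^2\le\sum_{j\le N}\Psi(y_j),\qquad\Psi(y)=4\int_0^{2y}\frac{\psi(s)}s\,\psi'(s)\,ds .$$
Now $\Psi(y)\le4\psi(2y)\le8\psi(y)$ and $m_i^2\le8+2\psi(y_i)^2$, so the sum in (c) is at most $16M\le48T$. If $\psi(s)/s\to0$, then for every $\theta>0$ we have $\Psi\le\theta\psi/6+C_{\theta,\psi}$. This gives the second claim. ∎

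Lemma 3(b) with $n=N-1$ proves (4) and the bound on $N$ in Theorem 2. Both are trivial when $N=1$.

### A.3 Mean squared error

Let $\mathcal A$ be the $\sigma$-field generated by all audits and by the refinement rule. It determines $N$, the $m_i$ and the surrogates, and it is independent of $(Z_i)$. Let $\delta_i,\eta_i$ be the quantities of Section A.1 for round $i$, and set
$$\Gamma_T=\mathbb E\sum_{i\le N}m_i^2\eta_i .$$
Both $m_i$ and the event $\{i\le N\}$ are determined before audit $i$, so we may replace $\delta_i$ by $\ell_i^*$ inside this expectation. By Lemma 3,
$$\Gamma_T=\tau^4\,\mathbb E\sum_{i\le N}m_i^2\ell_i^*+\mathbb E\sum_{i\le N}\min(m_i,1/\gamma)\le51\tau^4T. \tag{13}$$

*Stationary start.* Suppose first that $(Z_i)$ is stationary, while the audits still use $\mu$. Given $\mathcal A$, let $V_i$ be a mean-zero, square-integrable function of the $i$th run, and put $\phi_i(z)=\mathbb E[V_i\mid\mathcal A,Z_i=z]$. The runs are conditionally independent given $\mathcal A$ and $(Z_i)$. Hence $\mathbb E[V_iV_j\mid\mathcal A]=\pi(\phi_iK^{j-i}\phi_j)$ for $i<j$. The definition of $\gamma$ now gives
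$$\mathbb E\Big(\sum_{i\le N}V_i\Big)^2\le\frac2\gamma\,\mathbb E\sum_{i\le N}V_i^2. \tag{14}$$
By Lemma 2(b), every $|h|\le1$ with $\pi(h)=0$ satisfies
$$\mathbb E\Big(\sum_{i\le N}W_i(h)\Big)^2\le\frac C{\gamma^2}\big(T\pi(h^2)+\Gamma_T\big). \tag{15}$$

*General start.* If $\mu\le2\pi$, then $\tau=1$ and the law of $(Z_i)$ is at most twice the stationary law. So (15) holds with twice the constant.

Otherwise we use the maximal coupling theorem (Goldstein 1979). It provides a stationary $K$-chain $(Z_i')$ with $\mathbb P(Z_i\ne Z_i')\le\Delta_i$ for all $i$. Take the coupled pair independent of $\mathcal A$, and use the same run whenever $Z_i=Z_i'$. From any starting point, $W_i(h)$ has second moment at most $Cm_i^2\le Ci^2$. By Minkowski's inequality,
$$\Big\|\sum_{i\le N}\big(W_i(h)-W_i'(h)\big)\Big\|_{L^2}\le C\sum_{i\ge1}i\sqrt{\Delta_i}=Cb. \tag{16}$$

*Normalization.* Let $D=\sum_{i\le N}(J_i+1)$. Given $\mathcal A$, its terms are independent and nonnegative, their means sum to $M$, and their second moments sum to at most $2\sum m_i^2\le12M\sqrt T$. For independent nonnegative variables $Y_i$, Maurer (2003) gives
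$$\mathbb P\Big(\sum Y_i\le\sum\mathbb EY_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\mathbb EY_i^2}\Big).$$
Hence $\mathbb P(D\le T/2)\le e^{-\sqrt T/96}$. Since $|\Pi_T(h)|\le1+2M\le7T$ always,
$$\mathbb E\,\Pi_T(h)^2\le\frac4{T^2}\,\mathbb E\Big(\sum_{i\le N}W_i(h)\Big)^2+49T^2e^{-\sqrt T/96}.$$
The last term is at most $C/T$. Take $h=(f-\pi(f))/2$ and apply (13), (15) and (16). This proves Theorem 1. ∎

### A.4 The central limit theorem

Fix $\theta>0$ and let $n=\lceil\theta T\rceil$. By Lemma 3(b), $N>n$ implies $\psi(n/(1+R_n))<2/\theta$. The probability of this event tends to zero, because $\psi$ is unbounded. Since $N\le T$, we get $\mathbb EN=o(T)$. Lemma 3(c) and the identity in (13) then give $\Gamma_T=o(T)$.

Also $0\le M-T\le6\sqrt T$ and $\operatorname{Var}(D\mid\mathcal A)=O(T^{3/2})$, so $D/T\to1$ in probability. By (16) we may assume that $(Z_i)$ is stationary. It suffices to show that
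$$T^{-1/2}\sum_{i\le N}W_i(h)\Rightarrow\mathcal N(0,\sigma^2(h))\qquad\text{when }|h|\le1,\ \pi(h)=0 .$$

Write $h=(g-Kg)+K^kh$, where $g=\sum_{t<k}K^th$. By (15),
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\Big(\sum_{i\le N}W_i(K^kh)\Big)^2\le\frac{C(1-\gamma)^{2k}}{\gamma^2}.$$
This tends to zero with $k$, and $\sigma^2$ is continuous on $L^2_0(\pi)$. So it is enough to treat $h=g-Kg$ with $g$ bounded. In that case $\sigma^2(h)=\pi(s)$, where $s=Kg^2-(Kg)^2$. Below, $C'$ may depend on $g$ and $\gamma$, and $\Sigma_i$ denotes the sum along run $i$.

Extend each run by one surrogate step. Then $W_i(h)=H_i+V_i$, where
$$H_i=\sum_{t=0}^{J_i}\big(g(X_{i,t+1})-\hat K_ig(X_{i,t})\big),$$
$$V_i=g(X_{i,0})-g(X_{i,J_i+1})+\Sigma_i(\hat K_ig-Kg)+m_ir_i\big(h(X_{i,0})-h(X_{i,J_i})\big).$$
Given $\mathcal A$, both $W_i(h)$ and $H_i$ have mean zero, and hence so does $V_i$. By (7), Lemma 1 and Lemma 2(a),
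$$\mathbb E[V_i^2\mid\mathcal A]\le C'(1+m_i^2\eta_i).$$
Thus (14) gives $\mathbb E(\sum_{i\le N}V_i)^2\le C'(\mathbb EN+\Gamma_T)=o(T)$.

The $D$ terms of $\sum_{i\le N}H_i$ are bounded martingale differences, for the filtration that first reveals $\mathcal A$, $(Z_i)$ and $(J_i)$ and then the surrogate steps in order. Their conditional variances sum to $\sum_{i\le N}\Sigma_i(\hat s_i)$, where $\hat s_i=\hat K_ig^2-(\hat K_ig)^2$. By (7), $|\hat s_i-s|\le C'(\sqrt{\ell_i}+\sqrt{Q\ell_i})$. Lemmas 1 and 2(a) give
$$\mathbb E\sum_{i\le N}\big|\Sigma_i(\hat s_i)-W_i(s)\big|\le C'\,\mathbb E\sum_{i\le N}m_i\sqrt{\eta_i}\le C'\sqrt{\Gamma_T\,\mathbb EN}=o(T).$$
By (15), $\sum_{i\le N}W_i(s)=D\pi(s)+O_{\mathbb P}(\sqrt T)$. So the sum of the conditional variances, divided by $T$, tends to $\pi(s)$ in probability. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1), applied to the first $\min(D,\lceil2T\rceil)$ differences, completes the proof. ∎

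## Appendix B Proof of Theorem 3

In parts (a) and (c), $\mathsf X=[0,1]$, and both $\mu$ and $Q(x,\cdot)$ are uniform. Divide $\mathsf X$ into $R$ groups of $k$ equal cells. One cell in each group is *marked*. We set $e^{\mathcal L}=H$ on the marked cells and $e^{\mathcal L}=1$ elsewhere.

Consider the rule that predicts $\log H$ on the marked cells found so far, and $0$ elsewhere. Each audit with positive loss reveals a new marked cell, so its cumulative loss never exceeds $R$.

To bound the error of a method, choose the marked cells independently and uniformly, and condition on the method's random seed. Given the evaluations, the groups remain independent. A marked cell that has not been found is uniform among the uninspected cells of its group.

**(a)** Take $H=1/\gamma_0$ and $k=8\lceil n/R\rceil$. Then $2\le H\le k$ and $8n\le Rk\le16n$. The normalizing constant lies in $[1,2]$, so $\mu\le2\pi$. Moreover $K(x,dy)\ge H^{-1}e^{\mathcal L(y)}dy\ge\gamma_0\pi(dy)$, which implies $\gamma\ge\gamma_0$.

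Let $f=1$ on the first half of each group and $f=-1$ on the second half. If $\xi_j$ is the value of $f$ on the $j$th marked cell, then
$$\pi(f)=\frac{H-1}{R(k+H-1)}\sum_{j\le R}\xi_j,\qquad\frac{H-1}{R(k+H-1)}\ge\frac H{64n}.$$

Call a group *open* if its marked cell was not found and at most $k/4$ of its cells were inspected. At most $4n/k\le R/2$ groups have more than $k/4$ inspected cells. In each group, the marked cell is among the first $k/4$ distinct cells inspected with probability at most $1/4$. So the expected number of open groups is at least $R/4$.

In an open group each value of $\xi_j$ has conditional probability at least $1/3$, so $\xi_j$ has conditional variance at least $8/9$. The average MSE is therefore at least $\frac{2R}9\big(\frac H{64n}\big)^2$.

**(b)** Choose $\beta>0$ so that the set $\{f\ge\pi(f)+\beta\}$ has mass $s>0$. Put $k=\lfloor\beta s/(16\theta)\rfloor$. If $k\ge1$, split this set into parts $E_1,\dots,E_k$ of equal mass. Doubling the density on $E_j$ raises the mean of $f$ by at least $\beta s/(2k)\ge8\theta$.

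By Chebyshev's inequality, the output is below $\pi(f)+4\theta$ with probability at least $15/16$ on $\mathcal L$. On $\mathcal L+1_{E_j}\log2$, this probability is at most $1/16$. With a common seed, the two executions agree until a point of $E_j$ is evaluated. So the execution on $\mathcal L$ evaluates a point of $E_j$ with probability at least $7/8$. Summing over $j$ gives at least $7k/8$ expected evaluations.

**(c)** Take $H=1/2$ and $k=\lceil64n/R\rceil$. The density of $\pi$ lies in $[1/2,2]$, and $K(x,\cdot)\ge\pi/2$. Thus we have a $(1/2,R)$-family.

Call a cell *known* if it was inspected, or if the marked cell of its group was found. Inspecting one of the $j$ unknown cells of a group makes all $j$ known with probability $1/j$, and makes one known otherwise. So the expected number of known cells is at most $2n$. Their union $F$ satisfies $\mathbb E\pi(F)\le4n/(Rk)\le1/16$.

Suppose that $\mathbb E\Pi(F)\ge1/4$. By Cauchy–Schwarz,
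$$\mathbb E\sum_{\text{cells }P}\big(\Pi(P)-\pi(P)\big)^2\ge\frac{(3/16)^2}{2n}.$$
The left side is the average MSE for a function $f$ with independent random signs on the cells. Hence some target and some $f$ have MSE at least $c/n$.

Suppose instead that $\mathbb E\Pi(F)<1/4$. Each unknown cell is marked with conditional probability at least $1/k$. Since $\Pi$ is nonnegative, it gives the marked cells expected mass at least $3/(4k)$. Their true mass is $1/(2k-1)\le2/(3k)$. So for some target, the indicator of its marked cells is estimated with bias at least $1/(12k)\ge cR/n$. ∎

## Appendix C Proofs for the examples

**Corollary 1.** Let $g_i$ be the interpolant used in round $i$, with $g_1=0$. These are orthogonal projections of $\mathcal L-\mathcal L_0$ onto increasing subspaces of $\mathcal H$. At each audit point $x$ of round $i$,
$$|\varepsilon_i(x)|=|g_{i+1}(x)-g_i(x)|\le\|g_{i+1}-g_i\|_{\mathcal H}.$$
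By Pythagoras' theorem, $R_n\le\|\mathcal L-\mathcal L_0\|_{\mathcal H}^2$. Now apply (4). ∎

**Corollary 2.** We run a weighted halving algorithm (Littlestone 1988) at each scale, and combine the scales in the manner of Lepski's method.

For $k\ge0$, take a minimal $2^{-k}$-net of each $\mathcal F_j$, and spread weight $2^{-j}$ evenly over it. Keep those functions that are within $2^{-k}$ of $\mathcal L$ at all earlier audit points. Let $g_k(x)$ be their weighted lower median at $x$, or $0$ if none remain. Put $F_0=g_0$, and let $F_k(x)$ be the point nearest to $g_k(x)$ in the interval $F_{k-1}(x)\pm3\cdot2^{-k}$. The surrogate is $\lim_kF_k$.

Call scale $k$ *wrong* in a round if $|g_k-\mathcal L|>2^{-k}$ at one of its audit points. Each such round removes at least half of the remaining weight at scale $k$. A net point within $2^{-k}$ of $\mathcal L$ is never removed. So scale $k$ is wrong in at most $j+O(2^{ak})$ rounds.

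If none of the scales $0,\dots,k$ is wrong, then at the audit points $F_k=g_k$, and the surrogate error is at most $4\cdot2^{-k}$. Thus a round whose first wrong scale is $k$ has loss at most $64\cdot4^{-k}$, and a round with no wrong scale has loss zero. Hence
$$R_n\le64\sum_{k\ge0}4^{-k}\min\big(n,\ j+O(2^{ak})\big).$$
This is $O(1)$, $O(\log n)$ or $O(n^{1-2/a})$ according as $a<2$, $a=2$ or $a>2$. Now apply (4). ∎

**Corollary 3.** Let $\mu$ be the point mass at $x_0$. Let $\omega$ be the standard Gaussian density, and put $\rho=e^{\mathcal L}/\omega\in L^1(\omega)$. In round $i$, evaluate $\mathcal L$ at a fresh point $Y_i\sim\omega$. Use coordinate quantiles to partition $\mathbb R^d$ into $k_i=\lfloor i^{1/(2d)}\rfloor^d$ boxes of equal Gaussian mass. On a box $P$ define
$$\hat\rho_i=\frac{k_i}i\sum_{j\le i}\rho(Y_j)1_P(Y_j),\qquad e^{\widehat{\mathcal L}_i}=(\hat\rho_i+1/i)\,\omega,$$
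except that $\widehat{\mathcal L}_i(x_0)=\mathcal L(x_0)$.

The map $\rho\mapsto\hat\rho_i$ is linear, and $\mathbb E\|\hat\rho_i\|_{L^1(\omega)}\le\|\rho\|_{L^1(\omega)}$. For bounded continuous $\rho$, the mean of $\hat\rho_i$ converges boundedly to $\rho$, and its variance is at most $\|\rho\|_\infty^2k_i/i\to0$. Such functions are dense in $L^1(\omega)$. It follows that $\mathbb E\,\pi(|e^{\varepsilon_i}-1|)\to0$ for every target.

Now consider any deterministic sequence of surrogates with $\pi(|e^\varepsilon-1|)\to0$ and $\varepsilon(x_0)=0$. Then $\ell\to0$ in probability under each of $\pi$, $\pi Q$, $\mu K^t$ and $\mu K^tQ$, since these are absolutely continuous apart from an atom at $x_0$. By (7) and telescoping, $\|\mu\hat K^t-\mu K^t\|_{TV}\to0$ for each fixed $t$. Invariance of $\hat\pi$ gives $\sup_s\|\pi\hat K^s-\pi\|_{TV}\to0$. Consequently
$$\limsup\ \sup_{s\ge t}\|\mu\hat K^s-\pi\|_{TV}\le\Delta_t .$$
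Letting $t\to\infty$, we conclude that $\sup_{s\ge0}\mu\hat K^s(\ell+Q\ell)\to0$.

The law of each audit point is a mixture of the measures $\mu\hat K^s$ or $\mu\hat K^sQ$. So the expected audit loss tends to zero, uniformly in $m$. For the random surrogates above this gives $\delta_i\to0$ in probability, and hence $\mathbb ER_n=\sum_{i\le n}\mathbb E\delta_i=o(n)$. Theorems 1 and 2 give the remaining claims. ∎
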